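# Stable Recovery of Separated Pulses of Unknown Shape from Polylogarithmically Many Compressive Snapshots with Gaussian Amplitudes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the localization of $S$ pulses with a common unknown shape from $L$ snapshots of subsampled Fourier measurements. The guarantee of Kalra and Lee for ESPRIT needs $L\ge S$, and hence at least $S^2$ measurements in total. We show that, for well-conditioned Gaussian amplitudes, polylogarithmically many snapshots and a nearly linear number of nonadaptive frequencies suffice. A polynomial-time estimator recovers the locations, up to the unavoidable common shift, with an error nearly proportional to a given bound on the noise. The locations are arbitrary and off the grid, subject to a separation of logarithmically many Rayleigh lengths. The pulse is arbitrary, provided that at each sampled frequency its spectrum is nonzero and the relative noise is at most a small multiple of $1/S$. The total number of measurements is optimal up to logarithmic factors.**

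***Index Terms*—compressed sensing, multichannel blind deconvolution, cross relation, perturbation analysis**

## I. Introduction

We consider $S$ pulses that share an unknown shape and are observed in $L$ snapshots. The amplitudes change between snapshots and the locations do not. Each snapshot is measured on a small set $\Omega$ of frequencies, so the acquisition cost is $|\Omega|L$. Since snapshots often correspond to physical sensors, we ask whether the locations can be found when $L$ is far smaller than $S$.

Bresler and Delaney [3] applied ESPRIT to this problem when the pulse spectrum agrees on pairs of adjacent frequencies. The closest result to ours is due to Kalra and Lee [1, Theorem IV.1], [2], who allow noise and imperfect agreement and use $O(S\ln S)$ random pairs. They need an amplitude matrix of full row rank, which forces $L\ge S$, and their bound has a term that persists without noise. Eldar, Liao and Tang [4] allow an arbitrary nonvanishing spectrum, but use a full array and uncorrelated sources, and their bound vanishes only as $L\to\infty$. The refinement of ESPRIT in [5] assumes a known pulse, and the calibration guarantees in [6] concern Gaussian sensing matrices.

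For locations on a grid, the problem is one of sparse multichannel blind deconvolution. Mulleti, Lee and Eldar [7] prove identifiability from two coprime channels and $2S^2$ frequencies, without a guarantee for an efficient algorithm. The nonconvex methods in [8], [9] need a number of channels polynomial in the signal length. Those methods, and the recent one for jointly sparse inputs in [10], use all output samples.

We do not estimate a signal subspace. Instead, we look for the shortest vector-valued signal whose Fourier coefficients are parallel to the data. This is a form of the cross-relation method of Xu, Liu, Tong and Kailath [11]. We apply it on successively doubled bands and use each solution to restrict the support of the next. Successive refinement is familiar from sparse Fourier transforms [12], and variable-density sampling from compressive imaging [13]. Our sampling argument follows the leverage-score approach to least squares [14]. The main new step is a nearly linear leverage bound for the cross relation that holds for every arrangement of the pulses.

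We make two contributions. The first is a deterministic perturbation bound for this estimator. The second replaces $L\ge S$ by a polylogarithmic condition when the amplitudes are Gaussian with a well-conditioned covariance. The error in the relative locations then has no term due to the variation of the pulse spectrum. In exchange, we lose logarithmic factors in the aperture and in $|\Omega|$, and we need relative noise of order $1/S$. Remark IV.4 gives the full comparison with [1].

## II. Notation

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The $k$-th largest eigenvalue and the condition number of a matrix are $\lambda_k(\cdot)$ and $\kappa(\cdot)$. Intervals are read as arcs of $\mathbb T=\mathbb R/\mathbb Z$. A set $E\subset\mathbb T$ has measure $|E|$, complement $E^c$ and indicator $1_E$. For a scalar or vector function $f$ on $\mathbb T$, put
$$\|f\|_E^2=\int_E\|f(t)\|^2dt,\qquad \|f\|=\|f\|_{\mathbb T},\qquad f[\nu]=\int_{\mathbb T} f(t)e^{-\mathrm j2\pi\nu t}dt .$$
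The space $\mathcal P_n$ consists of the trigonometric polynomials with spectrum in $\{0,\dots,n-1\}$, and $\mathcal P_n^L$ is its $\mathbb C^L$-valued version. The symbol $\mathcal{CN}$ denotes a circular complex Gaussian law.

## III. Perturbation analysis of the multiscale cross relation with unknown pulse shape

Let $S\ge2$, let $0\le\tau_1<\dots<\tau_S<T$, and put $\Delta=\min_k(\tau_{k+1}-\tau_k)$. Snapshot $l$ is $\sum_kx_{k,l}\,g(t-\tau_k)$. Write $X=(x_{k,l})\in\mathbb C^{S\times L}$, and let $x_k\in\mathbb C^L$ be its $k$-th row, viewed as a column vector. Let $G$ be the Fourier transform of $g$, and let $\Gamma=1/(4T)$. For $\nu\in\Omega\subset\{0,\dots,N-1\}$ we observe
$$\widehat y(\nu)=y(\nu)+z(\nu),\qquad y(\nu)=G(\nu\Gamma)\sum_{k=1}^Sx_ke^{-\mathrm j2\pi\nu\Gamma\tau_k}.\tag{1}$$
Our only assumption on the pulse and the noise is
$$y(\nu)\ne0\quad\text{and}\quad\|z(\nu)\|\le\eta\|y(\nu)\|\qquad\text{for all }\nu\in\Omega.\tag{2}$$

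A common shift of the locations can be absorbed into $g$, so it cannot be identified. We therefore put $\theta_k=\Gamma(\tau_k-\tau_1)\in[0,1/4)$ and $\Theta=\{\theta_k\}_{k=1}^S$, and define
$$F(\nu)=\sum_kx_ke^{-\mathrm j2\pi\nu\theta_k},\qquad(\mathcal Mh)(t)=\sum_kx_k\,h(t-\theta_k).$$
Then $(\mathcal Mh)[\nu]=h[\nu]F(\nu)$. Let $P_\nu$ and $\widehat P_\nu$ be the orthogonal projections onto $F(\nu)^\perp$ and $\widehat y(\nu)^\perp$. The norm of their difference is the sine of the angle between $y(\nu)$ and $\widehat y(\nu)$, so (2) gives
$$\|\widehat P_\nu-P_\nu\|\le\eta\qquad(\nu\in\Omega).\tag{3}$$

**The estimator.** Its parameters are $S$, $\eta$, a conditioning bound $\kappa\ge1$, positive weights $p_\nu$, and an integer $q$. We take $q$ and $N$ to be powers of two with $N\ge32q$. Start with $A=[0,1/4]$. At each level $n=32q,64q,\dots,N$, put
$$r=2q/n,\qquad D=[-2r,2r],$$
and perform two steps.

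1. For $\beta=0,r,2r,\dots,1/4$, let $B_\beta=(A+[-r,r])\cap[-r,\beta+r]$, and define a quadratic form on $\mathcal P_n^L$ by
$$Q_\beta(f)=\sum_{\nu\in\Omega,\ \nu<n}p_\nu^{-1}\|\widehat P_\nu f[\nu]\|^2+n\|f\|_{B_\beta^c}^2 .$$
Take the first $\beta$ for which the least eigenvalue of $Q_\beta$ is at most $3\eta^2$. Let $f$ be a unit eigenvector for that eigenvalue.
2. Replace $A$ by the union of the cells $J=[ir,(i+1)r]$, $i\in\mathbb Z$, for which $\|f\|_{J+D}^2\ge1/(16\kappa S)$.

After the last level, identify $\mathbb T$ with $[-1/2,1/2)$ and split $A$ at gaps longer than $10r$. Choose a point $a_k$ in the $k$-th group from the left. With $W_k=a_k+[-7r,7r]$, output
$$\widehat\theta_k=\|f\|_{W_k}^{-2}\int_{W_k}t\,\|f(t)\|^2dt,\qquad\widehat\tau_k=\widehat\theta_k/\Gamma.$$
The procedure solves $O(N)$ explicit Hermitian eigenvalue problems of order at most $NL$. Its cost is therefore polynomial in $N$ and $L$.

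**Conditions for stability.** At each level define
$$I=[-2r,\theta_S+2r],\qquad E_0=(\Theta+[-11r,11r])\cap I.$$
For $O\subset\mathbb T$, let $m_O(s)=\#\{k:\theta_k+s\in O\}$. We require, at each level, a measurable set $E$ with $E_0\subset E\subset I$ for which the following hold with $w=m_{E^c}$. Multiplying $X$ by a constant and dividing $G$ by it leaves the data unchanged, so we may rescale $X$ first.

**(C1)** $\frac12\le\|x_k\|^2\le2\kappa$ for all $k$, and $\frac S2\le\|F(\nu)\|^2\le2\kappa S$ for all integers $|\nu|\le2N/\eta^2$.

**(C2)** $\|\mathcal Mh\|_{E^c}^2\ge\frac12\int w|h|^2$ for all $h\in\mathcal P_n$.

**(C3)** $\|\mathcal Mh\|_{\theta_k+D}^2\ge\frac12\|h\|_D^2-\frac S2\|h\|_{D^c}^2$ for all $h\in\mathcal P_n$ and all $k$.

**(C4)** For both families $\Pi_\nu=\mathrm{Id}$ and $\Pi_\nu=P_\nu$, and for all $f\in\mathcal P_n^L$,
$$\Big|\sum_{\nu\in\Omega,\ \nu<n}p_\nu^{-1}\|\Pi_\nu f[\nu]\|^2-\sum_{\nu=0}^{n-1}\|\Pi_\nu f[\nu]\|^2\Big|\le\frac12\Big(\sum_{\nu=0}^{n-1}\|\Pi_\nu f[\nu]\|^2+n\|f\|_{E^c}^2\Big).$$

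**Proposition III.1.** *Let $0<\eta\le1/(100\kappa S)$ and $q\ge2\ln(N/\eta)$. Assume (2), and assume (C1)–(C4) at every level. Then Step 1 always finds a value of $\beta$, and the final set $A$ satisfies*
$$\Theta\subset A\subset\Theta+[-10q/N,\,10q/N].\tag{4}$$
*If also $N\ge256\,qT/\Delta$, then $A$ splits into exactly $S$ groups and*
$$\min_{s\in\mathbb R}\Big(\sum_k|\widehat\theta_k-\theta_k-s|^2\Big)^{1/2}\lesssim\frac qN\,\kappa S\eta.\tag{5}$$

The mechanism is as follows. A signal whose coefficients are parallel to every $F(\nu)$ has the form $\mathcal Mh$. A translate of the pulse train sticks out of $I$ unless the translation lies in $D$. Confining $\mathcal Mh$ to $I$ therefore confines $h$ to $D$, and $\mathcal Mh$ displays the pulses at resolution $r$.

For equally spaced pulses, a translate may stick out by only one pulse in $S$. This small margin must survive subsampling, which is why (C4) bounds the sampling error relative to the residual itself.

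## IV. The multiscale cross relation with variable-density random subarrays

We now choose $\Omega$ at random, before any data are seen. Each $\nu\in\{0,\dots,N-1\}$ is included with probability
$$p_\nu=\min\Big\{1,\frac M{\nu+1}\Big\},$$
independently of the other indices and of $X$. These probabilities are also the weights in $Q_\beta$.

**Theorem IV.1.** *Fix the locations, a power of two $N$, and numbers $\kappa\ge1$, $0<\delta<1$ and $0<\eta\le1/(100\kappa S)$. Put $\ell=\ln\frac{NL}{\eta\delta}$, and let $q$ be the least power of two with $q\ge2\ell$. Suppose that the columns of $X$ are i.i.d. $\mathcal{CN}(0,R)$, where $R$ is positive definite and $\kappa(R)\le\kappa$. There are absolute constants $C_1,C_2$ with the following property. If*
$$N\ge1024\,\ell\,T/\Delta,\tag{6}$$
$$M\ge C_1\kappa S\ell^2,\tag{7}$$
*and*
$$L\ge C_2\kappa^2\ell\ln S,\tag{8}$$
*then, with probability at least $1-\delta$, we have $|\Omega|\lesssim M\ln N$ and*
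$$\min_{s\in\mathbb R}\Big(\sum_{k=1}^S|\widehat\tau_k-\tau_k-s|^2\Big)^{1/2}\lesssim\frac{\ell T}N\,\kappa S\eta\tag{9}$$
*simultaneously for all pulses and all noise satisfying (2).*

*The same conclusion holds, without (8), for any deterministic $X$ of full row rank with $\kappa(XX^{\mathsf H})\le\kappa$.*

For bounded $\kappa$, the theorem uses $O(\ell^2)$ snapshots and $O(S\ell^5)$ scalar measurements in total. The corresponding requirements in [1] are $S$ snapshots and order $S^2\ln S$ measurements. The noise may depend on $X$ and $\Omega$, and $\eta$ may be any admissible upper bound on its relative size. In particular, noiseless data give any prescribed positive accuracy at a polylogarithmic cost.

The next statement treats Gaussian noise and the error in the absolute locations, as considered in [1].

**Corollary IV.2.** *Assume the hypotheses of Theorem IV.1 with Gaussian $X$.*

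*(a) Let the noise entries be i.i.d. $\mathcal{CN}(0,\sigma^2)$, and let $G_{\min}=\min_{0\le\nu<N}|G(\nu\Gamma)|$. Suppose that $0<\sigma\le G_{\min}\lambda_S^{1/2}(R)/(200\kappa\sqrt S)$ and that $\eta=2\sigma/(G_{\min}\sqrt{S\lambda_S(R)})$. With probability at least $1-2\delta$, the left side of (9) is*
$$\lesssim\frac{\ell T}N\cdot\frac{\kappa\sqrt S\,\sigma}{G_{\min}\lambda_S^{1/2}(R)}.$$

*(b) On the event of Theorem IV.1 and under (2), one can also compute estimates $\widetilde\tau_k$ such that*
$$\max_k|\widetilde\tau_k-\tau_k|\lesssim T\ell\kappa^{3/2}S\eta+T\,\frac{|G(\frac1{2T})-G(0)|}{|G(0)|}.\tag{10}$$

The last term in (10) is no larger than the model-error term in [1, Eq. (8)]. By (9), it affects only the common shift.

*Remark IV.3 (Optimality of the measurement count).* Take $S\ge6$, $G\equiv1$, $R=\mathrm{Id}$ and $\sigma=1/(200\sqrt S)$, as Corollary IV.2(a) allows. Consider the $2^{S-1}$ configurations with $\tau_1=0$ and $\tau_k=(k-1+b_k/2)T/S$, where $b_k\in\{0,1\}$ for $k\ge2$. An estimate with error below $T/(8S)$ up to a shift determines every $b_k$.

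Each scalar measurement has signal power $S$. For a fixed $\Omega$, the Gaussian capacity bound limits the mutual information to $|\Omega|L\ln(1+S/\sigma^2)$. By Fano's inequality, any method that succeeds with probability $1/2$ needs $|\Omega|L\gtrsim S/\ln S$.

*Remark IV.4 (Comparison with ESPRIT).* Theorem IV.1 covers the regime $L\ll S$, in which [1] gives no guarantee. When $L\ge S$, neither result contains the other.

- At equal bandwidth, $N$ is four times the parameter $\widetilde M$ of [1]. Our sampling law is different, and our aperture and frequency count carry extra logarithmic factors.
- Our running time is polynomial in $N$ and $L$. That of ESPRIT is polynomial in $|\Omega|$ and $L$.
- Our bounds do not involve $\max|G|$. However, [1] tolerates any Gaussian noise level once $L$ is large enough, whereas our noise threshold does not improve with $L$.

Some decay of the threshold with $S$ is necessary under (2). Given (C1), moving one pulse anywhere changes each $y(\nu)$ by a relative amount of at most $4\sqrt{\kappa/S}$.

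## V. Conclusion

For well-conditioned Gaussian amplitudes and relative noise of order $1/S$, separated pulses of unknown shape can be located, up to a common shift, from polylogarithmically many compressive snapshots. The estimator runs in polynomial time, and its total measurement count is nearly optimal. We have not determined whether a constant number of snapshots suffices, or whether the noise threshold can be raised to order $1/\sqrt S$.

## Appendix

Under (C1), every $f\in\mathcal P_n^L$ has a unique orthogonal decomposition
$$f=\mathcal Mh+e,\qquad h\in\mathcal P_n,\qquad e[\nu]=P_\nu f[\nu].\tag{11}$$
Condition (C2) and the triangle inequality then give
$$\int w|h|^2\le2\big(\|f\|_{E^c}+\|e\|\big)^2.\tag{12}$$

### A. Proof of Proposition III.1

We show by induction that each level starts with
$$\Theta\subset A\subset\Theta+[-10r,10r].\tag{13}$$
This holds at the first level, since $r=1/16$ and $0\in\Theta$. Assume (13), and let $\beta_*=r\lceil\theta_S/r\rceil\le1/4$. Then $\Theta+[-r,r]\subset B_{\beta_*}$, and $B_\beta\subset E_0\subset E$ for all $\beta\le\beta_*$.

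*1) The search stops by $\beta_*$.* Put $b=n/q$ and
$$\psi(t)=\Big(\frac1b\sum_{\nu=0}^{b-1}e^{\mathrm j2\pi\nu t}\Big)^q\in\mathcal P_n.$$
Since $\psi(0)=1$, we have $\|\psi\|^2\ge1/n$. Outside $[-r,r]$ we have $|\psi|\le(2br)^{-q}=4^{-q}$.

Let $f_*=\mathcal M\psi$. By (C1), $\|f_*\|^2\ge S/(2n)$, and $\|f_*(t)\|\le4^{-q}S\sqrt{2\kappa}$ outside $B_{\beta_*}$. Since $4\kappa S\le1/\eta$ and $16^{-q}\le(\eta/N)^5$,
$$n\|f_*\|_{B_{\beta_*}^c}^2\le4\kappa Sn^2\,16^{-q}\|f_*\|^2\le\eta^4\|f_*\|^2.$$
Also $P_\nu f_*[\nu]=0$. Thus (3) and (C4) give
$$Q_{\beta_*}(f_*)\le\Big(\eta^2\big(\tfrac32+\tfrac12\eta^4\big)+\eta^4\Big)\|f_*\|^2\le2\eta^2\|f_*\|^2.$$
Step 1 therefore returns some $\beta\le\beta_*$ and a unit vector $f$ with $Q_\beta(f)\le3\eta^2$. We use nothing else about $f$, so the eigenvalue problems need only be solved to accuracy $\eta^2$.

*2) The residual is small.* Decompose $f$ as in (11). Since $B_\beta\subset E$, we have $n\|f\|_{E^c}^2\le3\eta^2$. Condition (C4) with $\Pi_\nu=\mathrm{Id}$ gives $\sum p_\nu^{-1}\|f[\nu]\|^2\le2$, where the sum is over the sampled $\nu<n$. By (3),
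$$\sum p_\nu^{-1}\|P_\nu f[\nu]\|^2\le2\cdot3\eta^2+2\eta^2\cdot2=10\eta^2.$$
Condition (C4) with $\Pi_\nu=P_\nu$ now yields $\|e\|^2\le23\eta^2$.

*3) The filter $h$ is short.* If $2r<s\le1/2$, then $\theta_S+s\notin I$. If $-1/2\le s<-2r$, then $\theta_1+s\notin I$. Hence $w\ge1$ outside $D$. Put $h_0=1_Dh$ and $h_1=h-h_0$. By (12),
$$\|h_1\|\le\sqrt2\,(\eta+5\eta)\le9\eta.$$
Since $\|\mathcal Mh\|^2=1-\|e\|^2$, condition (C1) and the bound on $\eta$ imply
$$\frac{0.499}{\kappa S}\le\|h\|^2\le\frac2S,\qquad S\|h_1\|^2\le\frac{0.0081}{\kappa S},\qquad\|h_0\|^2\ge\frac{0.49}{\kappa S}.\tag{14}$$

We next bound $\|\mathcal Mh_1\|^2=\sum_{\nu\in\mathbb Z}|h_1[\nu]|^2\|F(\nu)\|^2$. The terms with $|\nu|\le2N/\eta^2$ contribute at most $162\kappa S\eta^2$. For the other terms $h[\nu]=0$, so
$$|h_1[\nu]|=|h_0[\nu]|\le\sum_{\nu'=0}^{n-1}\frac{|h[\nu']|}{\pi|\nu-\nu'|}\le\frac{2\sqrt n\,\|h\|}{\pi|\nu|}.$$
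The squares of these bounds sum to at most $\eta^2\|h\|^2$. Since $\|F(\nu)\|^2\le2\kappa S^2$ for every $\nu$, these terms contribute at most $4\kappa S\eta^2$. With $e_1=e+\mathcal Mh_1$, we obtain
$$f=\mathcal Mh_0+e_1,\qquad\|e_1\|\le18\sqrt{\kappa S}\,\eta\le\frac{0.18}{\sqrt{\kappa S}}.\tag{15}$$

*4) The support is refined.* By (C3) and (14),
$$\|f\|_{\theta_k+D}\ge\sqrt{\frac{0.24}{\kappa S}}-5\eta>\frac1{4\sqrt{\kappa S}}.$$
Thus Step 2 keeps every cell that contains a point of $\Theta$. If $J+D$ misses $\Theta+D$, then $f=e_1$ on $J+D$, and (15) shows that $J$ is discarded. Every kept cell therefore lies in $\Theta+[-5r,5r]$. Since $r$ is halved at the next level, this proves (13) there. At the last level it proves (4).

*5) The centroids are accurate.* Let $n=N$. The separation hypothesis says that the $\theta_k$ are at least $32r$ apart. By (4), the set $A$ splits into one group per pulse, and
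$$\theta_k+D\subset W_k\subset\theta_k+[-12r,12r].$$
These windows are disjoint, and $f=x_kh_0(\cdot-\theta_k)+e_1$ on $W_k$.

Put $\varepsilon_k=\|e_1\|_{W_k}/(\|x_k\|\|h_0\|)$. By (C1), (14) and (15),
$$\Big(\sum_k\varepsilon_k^2\Big)^{1/2}\le37\kappa S\eta\le0.37.$$
Let $s_0\in D$ be the centroid of $|h_0|^2$. The function $t-\theta_k-s_0$ integrates to zero against $|h_0(t-\theta_k)|^2$, and its absolute value is at most $14r$ on $W_k$. The Cauchy–Schwarz inequality gives
$$|\widehat\theta_k-\theta_k-s_0|\le14r\,\frac{2\varepsilon_k+\varepsilon_k^2}{(1-\varepsilon_k)^2}\lesssim r\varepsilon_k.\tag{16}$$
Summing squares proves (5). ∎

### B. Two lemmas

The first lemma constructs $E$. It enlarges $E_0$ until no remaining point carries too large a share of the pulses that leave the set under translation. The proof uses a logarithmic potential, similar to the one used to sum online leverage scores in [15].

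**Lemma 1.** *At every level there is a measurable set $E$, depending only on $\Theta$ and $r$, such that $E_0\subset E\subset I$, $|E|\le2|E_0|$, and*
$$\sum_{k=1}^S\frac1{m_{E^c}(t-\theta_k)}\le4\ln(1+S)\qquad\text{for all }t\notin E.$$

*Proof.* For $B\subset\mathbb T$, put
$$v_B(t)=\sum_k\frac1{1+m_{B^c}(t-\theta_k)}.$$
This function increases with $B$. Let $V=2\ln(1+S)$, and define
$$E_{i+1}=E_i\cup\{t:v_{E_i}(t)>V\},\qquad E=\bigcup_{i\ge0}E_i.$$

We first show that $E\subset I$. The arc $I^c$ has length $1-\theta_S-4r>2\theta_S$. For $t\in I^c$, it therefore contains $[t,t+\theta_S]$ or $[t-\theta_S,t]$. In the first case $m_{I^c}(t-\theta_k)\ge S-k+1$ for all $k$. In the second case $m_{I^c}(t-\theta_k)\ge k$ for all $k$. Either way,
$$v_I(t)\le\sum_{k=1}^S\frac1{1+k}\le V.$$
By induction and monotonicity, every $E_i$ lies in $I$.

Next put $w_i=m_{E_i^c}$. A change of variables and the inequality $1-a\le\ln(1/a)$ give
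$$V|E_{i+1}\setminus E_i|\le\int_{E_{i+1}\setminus E_i}v_{E_i}=\int\frac{w_i-w_{i+1}}{1+w_i}\le\int\ln\frac{1+w_i}{1+w_{i+1}}.$$
We sum these inequalities and bound the convex function $a\mapsto\ln\frac{1+S}{1+a}$ by its chord on $[0,S]$:
$$V|E_i\setminus E_0|\le\int\ln\frac{1+S}{1+w_i}\le\ln(1+S)\int\Big(1-\frac{w_i}S\Big)=\frac V2|E_i|.$$
Thus $|E_i|\le2|E_0|$ for all $i$, and $|E|\le2|E_0|$.

Finally, fix $t\notin E$. Each count $w_i(t-\theta_k)$ eventually equals $m_{E^c}(t-\theta_k)$, so $v_E(t)\le V$. These counts are at least one, and $1/a\le2/(1+a)$ for $a\ge1$. This gives the last assertion. ∎

We use the matrix Bernstein inequality [16, Theorem 1.4]. Let $H_i$ be independent, mean-zero Hermitian matrices of order $d$. Suppose that $\lambda_1(H_i)\le b$ almost surely and that $\|\sum_i\mathbb EH_i^2\|\le a$. Then, for $t\ge0$,
$$\mathbb P\Big\{\lambda_1\Big(\sum_iH_i\Big)\ge t\Big\}\le d\exp\Big(-\frac{t^2/2}{a+bt/3}\Big).\tag{17}$$

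**Lemma 2.** *Let the columns of $\sqrt L\,X$ be i.i.d. $\mathcal{CN}(0,R)$ with $\mathrm{Id}\preceq R\preceq\kappa\,\mathrm{Id}$. Fix a set $O$ of positive measure and a measurable function $u$ with $m_O\le u\le S$. Suppose that $\sum_k1/u(t-\theta_k)\le v$ for all $t\in O$. Then, with probability at least $1-n\exp\big(-L/(10\kappa^2(1+v))\big)$,*
$$\|\mathcal Mh\|_O^2\ge\int\Big(m_O-\frac u2\Big)|h|^2\qquad\text{for all }h\in\mathcal P_n.$$

*Proof.* Equip $\mathcal P_n$ with the squared norm $\int u|h|^2$. This defines a norm because $u$ is positive on a set of positive measure. Define $U_k:\mathcal P_n\to L^2(O)$ by $U_kh=h(\cdot-\theta_k)|_O$. The operator $\sum_kU_k^*U_k$ has quadratic form $\int m_O|h|^2$, so it is at most $\mathrm{Id}$.

For $t\in O$ and any $\phi_1,\dots,\phi_S\in\mathcal P_n$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_k\phi_k(t-\theta_k)\Big|^2\le v\sum_ku(t-\theta_k)|\phi_k(t-\theta_k)|^2.$$
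Integrating shows that the row operator $(U_1,\dots,U_S)$ has squared norm at most $v$. Equivalently, $\sum_kU_kU_k^*\preceq v\,\mathrm{Id}$.

Put $K_l=\sqrt L\sum_kx_{k,l}U_k$ and $Y_l=K_l^*K_l$. The bounds on $R$ yield
$$\sum_kU_k^*U_k\preceq\mathbb EY_l\preceq\kappa\,\mathrm{Id},\qquad\mathbb EK_lK_l^*\preceq\kappa v\,\mathrm{Id}.$$
The fourth-moment formula for circular Gaussians has two pairings, and gives
$$\mathbb EY_l^2=(\mathbb EY_l)^2+\mathbb E\big[K_l^*(\mathbb EK_lK_l^*)K_l\big]\preceq\kappa^2(1+v)\,\mathrm{Id}.$$
Apply (17) to $H_l=\mathbb EY_l-Y_l$, with $b=\kappa$, $a=L\kappa^2(1+v)$ and $t=L/2$. With the stated probability,
$$\frac1L\sum_lY_l\succeq\sum_kU_k^*U_k-\frac12\mathrm{Id}.$$
The quadratic form of the left side is $\|\mathcal Mh\|_O^2$. ∎

### C. Proof of Theorem IV.1

Since $2\ell\le q<4\ell$, condition (6) gives $N\ge256qT/\Delta\ge32q$. By Proposition III.1, it suffices to verify (C1)–(C4) and to bound $|\Omega|$. At each level take the deterministic set $E$ from Lemma 1. It satisfies
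$$|E|\le44Sr=88Sq/n.\tag{18}$$

*1) Gaussian amplitudes.* Rescale $X$ as in Lemma 2. For a fixed $a\in\mathbb C^S$, the variable $\|\sum_ka_kx_k\|^2$ is an average of $L$ i.i.d. exponential variables with mean in $[\|a\|^2,\kappa\|a\|^2]$. It lies between half and twice its mean, except with probability $2e^{-L/6}$. A union bound gives (C1).

Lemma 2 with $O=E^c$, $u=w$ and $v=4\ln(1+S)$ gives (C2).

For (C3), take $O=\theta_i+D$. Let $u=m_O$ on $D$ and $u=S$ elsewhere, and fix $t\in O$. The indices with $t-\theta_k\notin D$ contribute at most $1$ to $\sum_k1/u(t-\theta_k)$.

The remaining $\theta_k$ lie in an arc of length $4r$, which we cut into two halves. The arc $O$ contains $[t,t+2r]$ or $[t-2r,t]$. In the first case, the $a$-th location from the right in either half satisfies $m_O(t-\theta_k)\ge a$. In the second case the same holds counting from the left. Thus Lemma 2 applies with $v=1+2(1+\ln S)$. Since $m_O\ge1$ on $D$, it gives (C3).

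We need one more estimate. For $s\in\mathbb T$, split the pulses according to whether $\theta_k+s\in E$. Let $F_\flat(s,\nu)$ be the sum of $x_ke^{-\mathrm j2\pi\nu\theta_k}$ over the smaller class, breaking ties in a fixed way. That class has $\min\{w(s),S-w(s)\}$ members. We claim that
$$\int_{\{w>0\}}\frac{\|F_\flat(s,\nu)\|^2}{w(s)}\,ds\le4\kappa|E|\qquad(0\le\nu<n).\tag{19}$$
The expectation of the left side is at most
$$\kappa\int_{\{w>0\}}\frac{\min\{w,S-w\}}w\le\frac{2\kappa}S\int(S-w)=2\kappa|E|=:\mu.\tag{20}$$
The left side of (19) is an average of $L$ independent copies of a nonnegative Gaussian quadratic form $Z$. The eigenvalues $\alpha_i$ of this form sum to at most $\mu$. Hence
$$\mathbb Ee^{Z/(2\mu)}=\prod_i\Big(1-\frac{\alpha_i}{2\mu}\Big)^{-1}\le2.$$
By Markov's inequality, (19) fails at a given $\nu$ with probability at most $(2/e)^L$.

Over all levels, the number of events and their dimensional prefactors are $e^{O(\ell)}$. Since $\delta\ge e^{-\ell}$, condition (8) with $C_2$ large makes the total failure probability at most $\delta/3$.

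*2) Deterministic amplitudes.* Rescale so that $\mathrm{Id}\preceq XX^{\mathsf H}\preceq\kappa\,\mathrm{Id}$. Then
$$\|a\|^2\le\Big\|\sum_ka_kx_k\Big\|^2\le\kappa\|a\|^2\qquad\text{for every }a\in\mathbb C^S.$$
This gives (C1) and, through (20), the bound (19). It also gives $\|\mathcal Mh\|_O^2\ge\int m_O|h|^2$ for every $O$, and hence (C2) and (C3).

*3) The leverage bound.* Fix $X$ satisfying (C1)–(C3) and (19). For either family $\Pi_\nu$, define a Hilbert norm on $\mathcal P_n^L$ by
$$\mathcal N(f)^2=\sum_{\nu=0}^{n-1}\|\Pi_\nu f[\nu]\|^2+n\|f\|_{E^c}^2.$$
It is a norm because $E^c$ has positive measure. We claim that
$$\|\Pi_\nu f[\nu]\|^2\le\frac\Lambda n\,\mathcal N(f)^2\quad(0\le\nu<n),\qquad\text{with }\Lambda\lesssim\kappa Sq.\tag{21}$$
For $\Pi_\nu=\mathrm{Id}$, this follows from (18) and $\|f[\nu]\|\le|E|^{1/2}\|f\|+\|f\|_{E^c}$.

For $\Pi_\nu=P_\nu$, use (11) to write $f=1_{E^c}f+1_Ee+1_E\mathcal Mh$. The Fourier coefficients of the first two terms have norms at most $\|f\|_{E^c}$ and $|E|^{1/2}\|e\|$. For the third term,
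$$(1_E\mathcal Mh)[\nu]=\int h(s)e^{-\mathrm j2\pi\nu s}\sum_{k:\,\theta_k+s\in E}x_ke^{-\mathrm j2\pi\nu\theta_k}\,ds.$$
Because $P_\nu F(\nu)=0$, the projection $P_\nu$ sends the inner sum to $\pm P_\nu F_\flat(s,\nu)$. This vanishes where $w(s)=0$. The Cauchy–Schwarz inequality, (19) and (12) give
$$\|P_\nu(1_E\mathcal Mh)[\nu]\|^2\le4\kappa|E|\int w|h|^2\le8\kappa|E|\big(\|f\|_{E^c}+\|e\|\big)^2.$$
For this family $\mathcal N(f)^2=\|e\|^2+n\|f\|_{E^c}^2$. The three bounds and (18) therefore prove (21).

*4) Sampling.* Let $\Psi_\nu$ be the positive semidefinite operator that represents $\|\Pi_\nu f[\nu]\|^2$ in the inner product of $\mathcal N$. Then $\sum_\nu\Psi_\nu\preceq\mathrm{Id}$ and $\|\Psi_\nu\|\le\Lambda/n$. Put
$$H_\nu=\big(p_\nu^{-1}1_{\{\nu\in\Omega\}}-1\big)\Psi_\nu,\qquad0\le\nu<n.$$
If $p_\nu=1$, then $H_\nu=0$. Otherwise $p_\nu^{-1}\le n/M$. It follows that $\|H_\nu\|\le\Lambda/M$ and $\sum_\nu\mathbb EH_\nu^2\preceq(\Lambda/M)\,\mathrm{Id}$.

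Applying (17) to $\pm H_\nu$ with $t=1/2$ shows that (C4) fails with probability at most $2nL\,e^{-M/(10\Lambda)}$. By (7) with $C_1$ large, the sum over all levels and both families is at most $\delta/3$.

Finally, $\mathbb E|\Omega|\le M(1+\ln N)$. Chernoff's inequality gives $|\Omega|\le2M(1+\ln N)$, except with probability $e^{-M/3}\le\delta/3$. None of these events involves $G$ or the noise. Multiplying (5) by $1/\Gamma=4T$ proves (9). ∎

### D. Proof of Corollary IV.2

*(a)* Undoing the rescaling in (C1) gives $\|y(\nu)\|^2\ge G_{\min}^2\lambda_S(R)LS/2$. Also $\|z(\nu)\|^2\le2L\sigma^2$ for all $\nu<N$, except with probability $N(2/e)^L\le\delta$. Thus (2) holds with the stated $\eta$, and (9) applies.

*(b)* Use the notation of Appendix A at the last level. Since $M\ge3$, the indices $0$ and $2$ belong to $\Omega$. For $\nu\in\{0,2\}$, compute
$$\Phi_\nu(t)=\sum_ke^{-\mathrm j2\pi\nu\widehat\theta_k}(1_{W_k}f)(t+\widehat\theta_k),\qquad\varphi_\nu=\widehat y(\nu)^{\mathsf H}\Phi_\nu,$$
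and put $\zeta=\int\varphi_2\overline{\varphi_0}$. Let $\widetilde\tau_k$ be the representative in $[-T/2,3T/2)$ of $\widehat\tau_k+(T/\pi)\arg\zeta$ modulo $2T$, with $\arg0=0$.

Put $\gamma=q\kappa^{3/2}S\eta$. We may assume that $\gamma$ is below a small absolute constant, since (10) is trivial otherwise. Let $d_k=\widehat\theta_k-\theta_k-s_0$, and define
$$\Phi_\nu^0(t)=e^{-\mathrm j2\pi\nu s_0}F(\nu)\,h_0(t+s_0).$$
By (16), $N\sum_k|d_k|\lesssim q\kappa S^{3/2}\eta$. Since $h\in\mathcal P_N$,
$$\|h_0(\cdot+d_k)-h_0\|\le2\pi N|d_k|\,\|h\|+2\|h_1\|.$$
Combining these bounds with (15) gives
$$\|\Phi_\nu-\Phi_\nu^0\|\lesssim\sqrt\kappa\sum_k\big(N|d_k|\,\|h\|+\eta\big)+\sqrt S\,\|e_1\|\lesssim\gamma\sqrt S\,\|h\|+\sqrt\kappa\,S\eta.$$
By (C1) and (14), $\|\Phi_\nu^0\|\gtrsim\sqrt S\,\|h\|\gtrsim\kappa^{-1/2}$. The relative error in $\Phi_\nu$ is therefore $O(\gamma)$.

The vector $y(\nu)$ is parallel to $\Phi_\nu^0(t)$. By (2), the function $\varphi_\nu$ has relative $L^2$ error $O(\gamma)$ with respect to
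$$y(\nu)^{\mathsf H}\Phi_\nu^0=\overline{G(\nu\Gamma)}\,e^{\mathrm j2\pi\nu(\Gamma\tau_1-s_0)}\|F(\nu)\|^2\,h_0(\cdot+s_0).$$
Let $\alpha=\arg\big(G(2\Gamma)/G(0)\big)\in(-\pi,\pi]$. It follows that $\arg\zeta=4\pi(\Gamma\tau_1-s_0)-\alpha+O(\gamma)$ modulo $2\pi$. Hence
$$\widetilde\tau_k=\tau_k-T\alpha/\pi+O(T\gamma)\pmod{2T}.$$
By the choice of representative, $|\widetilde\tau_k-\tau_k|$ is at most three times the distance modulo $2T$. The inequality $|\arg a|\le\pi|a-1|$, valid for $a\ne0$, now gives (10). ∎

## References

[1] M. Kalra and K. Lee, "Stability analysis of resolving pulses of unknown shape from compressive Fourier measurements," in *Proc. SampTA*, 2023.

[2] M. Kalra and K. Lee, "Stable estimation of pulses of unknown shape from multiple snapshots via ESPRIT," *IEEE Trans. Signal Process.*, vol. 72, pp. 2637–2648, 2024.

[3] Y. Bresler and A. H. Delaney, "Resolution of overlapping echoes of unknown shape," in *Proc. ICASSP*, 1989, pp. 2657–2660.

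[4] Y. C. Eldar, W. Liao, and S. Tang, "Sensor calibration for off-the-grid spectral estimation," arXiv:1707.03378.

[5] J. Gabet, M. Kalra, M. Ferreira Da Costa, and K. Lee, "Global convergence of ESPRIT with preconditioned first-order methods for spike deconvolution," arXiv:2502.08035.

[6] Y. Li, K. Lee, and Y. Bresler, "Blind gain and phase calibration via sparse spectral methods," arXiv:1712.00111.

[7] S. Mulleti, K. Lee, and Y. C. Eldar, "Identifiability conditions for compressive multichannel blind deconvolution," arXiv:2001.00613.

[8] Y. Li and Y. Bresler, "Multichannel sparse blind deconvolution on the sphere," arXiv:1805.10437.

[9] Q. Qu, X. Li, and Z. Zhu, "A nonconvex approach for exact and efficient multichannel sparse blind deconvolution," arXiv:1908.10776.

[10] W. Wang, B. Guo, Z. Yang, S. Chen, and J. Shi, "Jointly sparse blind deconvolution via Riemannian optimization," arXiv:2608.04465.

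[11] G. Xu, H. Liu, L. Tong, and T. Kailath, "A least-squares approach to blind channel identification," *IEEE Trans. Signal Process.*, vol. 43, no. 12, pp. 2982–2993, 1995.

[12] E. Price and Z. Song, "A robust sparse Fourier transform in the continuous setting," in *Proc. FOCS*, 2015.

[13] F. Krahmer and R. Ward, "Stable and robust sampling strategies for compressive imaging," *IEEE Trans. Image Process.*, vol. 23, no. 2, pp. 612–622, 2014.

[14] A. Cohen, M. A. Davenport, and D. Leviatan, "On the stability and accuracy of least squares approximations," *Found. Comput. Math.*, vol. 13, pp. 819–834, 2013.

[15] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," in *Proc. APPROX/RANDOM*, 2016.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, no. 4, pp. 389–434, 2012.
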